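# Depth and Benign Overfitting for Arbitrary Data: The Critical Dimension Is One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a wide ReLU network that interpolates $n$ noisy samples in the kernel regime is consistent, allowing its depth $L$ to depend on $n$. We give a criterion for an arbitrary non-atomic input distribution on a sphere, provided its support contains no antipodal pair. It consists of two conditions: a typical sample must be isolated at scale $1/L$, and its total interaction with the other samples, through the kernel $1/(1+L|x-y|)$, must diverge. Together these imply consistency for every Lipschitz target. Given the first, the second is necessary, and under a pointwise doubling property both are necessary.

The criterion identifies one as the critical dimension. On curves, which include univariate regression, overfitting is benign exactly when $n\ll L\ll n\log n$. We determine the excess risk at every depth up to constants, and its minimum is of order $(\log n)^{-2/3}$. On regular sets of dimension less than one, no choice of depth is consistent. The proof combines a weighted identity, which controls interpolation at nearly coincident samples, with a stopping rule on random partitions, which pools information across scales.

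## 1 Introduction

Networks that fit noisy labels exactly can still predict well. Most explanations of this *benign overfitting* rely on high dimension. In fixed dimension, interpolation with the ReLU neural tangent kernel (NTK) of a fixed depth is inconsistent (Haas et al., 2023). Sending the depth to infinity with the sample held fixed also fails, since it produces a majority vote (Radhakrishnan et al., 2023). One-dimensional data are the standard setting in which ReLU networks have been shown not to overfit benignly (Kornowski et al., 2023; Lai et al., 2023; Joshi et al., 2024).

This leaves a basic question about the unmodified architecture: *for which input distributions, and at which depths, is interpolation consistent?* Our main result answers it in terms of the local mass of the distribution.

**Theorem 1 (informal).** *Let $X\sim\mu$. Interpolation with the depth-$L$ ReLU NTK is consistent if, in probability,*
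$$n\,\mu(B(X,1/L))\to0\qquad\text{and}\qquad n\int\frac{d\mu(y)}{1+L|X-y|}\to\infty .$$
*For pointwise doubling $\mu$, the converse holds. On a curve, the conditions say $n\ll L\ll n\log n$. On a regular set of dimension less than one, they are incompatible.*

Depth has two opposing effects. It narrows the peak of the kernel, so each noisy label is memorized in a smaller region. It also weakens the tail, through which the samples share information. On a curve, the tail exceeds the peak in total mass by only a factor $\log L$, because every dyadic scale contributes equally. That logarithm is enough for consistency.

Our contributions are as follows.

- *A criterion for general data.* Sufficiency requires no density, dimension or separation assumption. In particular, the samples may form arbitrarily tight clusters.
- *The critical dimension.* We locate the window of consistent depths on curves and show that it is empty below dimension one. It is also empty for a mixture of a curve and a surface, although each alone can be learned.
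- *Sharp risk on curves.* The excess risk is of order $\min\{1,\ n/L+(L/(n\log L))^2\}$ at every depth.

### 1.1 Related Work

**Interpolation in fixed dimension.** Inconsistency for Laplace and Sobolev kernels was proved by Rakhlin & Zhai (2019) and Buchholz (2022). Haas et al. (2023) extend it to neural kernels of fixed depth, and recover consistency by adding a spike to the kernel or an oscillation to the activation. Park et al. (2025) obtain benign overfitting through a localized initialization. Radhakrishnan et al. (2023) design activations whose infinite-depth limits are consistent classifiers, by reduction to the Hilbert kernel estimate of Devroye et al. (1998). We keep the ReLU and the Gaussian initialization, and vary only the depth.

**Depth and the tangent kernel.** At fixed depth, the ReLU NTK (Jacot et al., 2018) has the same function space as the Laplace kernel (Bietti & Bach, 2021; Chen & Xu, 2021). Buchanan et al. (2021) quantify the contraction of angles with depth and the resulting localization of the kernel. They prove fitting guarantees by means of *certificates*, which are approximate solutions of small norm to a kernel integral equation. Wang et al. (2021) construct certificates for general curves. Both works concern noiseless labels. Lemma B.1 extends the angle estimate of Buchanan et al. to complex arguments, and our sharp bias bound on curves uses a certificate in their sense.

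**Analytic tools.** The identity behind Proposition 1 is a discrete counterpart of the weighted positivity method of Mayboroda & Maz'ya (2009) for biharmonic functions in arbitrary domains. Representations of Laplace kernels by random partitions appear in Rahimi & Recht (2007) and O'Reilly & Tran (2022).

## 2 Problem Formulation and Main Results

### 2.1 Data Model and Kernel Definitions

Let $\mu$ be a non-atomic probability measure on $\mathbb S^{D-1}$ whose support $\mathcal X$ contains no antipodal pair. This covers every compactly supported non-atomic distribution on $\mathbb R^{D-1}$, through the embedding $x\mapsto(x,1)/|(x,1)|$. We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ with $X_i\sim\mu$. The target $f(x)=\mathbb E[Y\mid X=x]$ is Lipschitz, and $\operatorname{Var}(Y\mid X)$ lies between two positive constants. The lower bound on the variance is used only for negative results.

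Define
$$\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\qquad t_0=t,\qquad t_{j+1}=\kappa(t_j).$$
The NTK of a fully-connected ReLU network with $L\ge2$ hidden layers is $\Theta_L(\langle x,y\rangle)$, where (Arora et al., 2019)
$$\Theta_L(t)=\sum_{\ell=0}^{L}t_\ell\prod_{j=\ell}^{L-1}\kappa'(t_j).$$
We normalize it as $k_L=\Theta_L/(L+1)$ and put $K(x,y)=k_L(\langle x,y\rangle)$, so that $K(x,x)=1$. Let $\hat f_n$ be the minimum-norm interpolant for $K$. Its excess risk is
$$\mathcal E_n=\mathbb E(\hat f_n(X)-f(X))^2 .$$
A depth schedule $L=L_n$ is *consistent for $\mu$* if $\mathcal E_n\to0$ for every Lipschitz target.

Balls are closed and Euclidean. We use the same letter for a kernel and its Gram matrix, and $\preceq$ is the positive semidefinite order. We write $a\ll b$ for $a/b\to0$. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or $L$. In deterministic statements they depend only on $D$ and $\operatorname{diam}\mathcal X<2$. Elsewhere they may depend on the law of $(X,Y)$.

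### 2.2 Leave-One-Out Errors and Conditions on the Depth

Add the test point to the sample, giving $N=n+1$ exchangeable points. Their Gram matrix is almost surely invertible (Lemma A.1), and we write $A=K^{-1}$. By block inversion, the prediction at point $i$ from the remaining points gives label $j$ the weight $w_{ij}=-A_{ij}/A_{ii}$. Its residual on a vector $y$ is $\operatorname{res}_i(y)=(Ay)_i/A_{ii}$. Identifying $f$ with its vector of values, we have
$$\mathcal E_n\asymp\mathcal B_n+\mathcal V_n,\qquad \mathcal B_n=\frac1N\mathbb E\sum_i\operatorname{res}_i(f)^2,\qquad \mathcal V_n=\frac1N\mathbb E\sum_{i\ne j}w_{ij}^2. \tag{2.1}$$

We consider two conditions, where $X\sim\mu$.

- **(I) Isolation:** $n\,\mu(B(X,1/L_n))\to0$ in probability.
- **(P) Pooling:** $U_n(X)\to\infty$ in probability, where $U_n(x)=n\int(1+L_n|x-y|)^{-1}d\mu(y)$.

We call $\mu$ *pointwise doubling* if $\sup_{r>0}\mu(B(x,2r))/\mu(B(x,r))<\infty$ for $\mu$-almost every $x$.

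### 2.3 Main Results and Proof Outline

**Theorem 1.** *Let $\mu$ be as in Section 2.1.*

1. *A schedule satisfying (I) is consistent for $\mu$ if and only if it satisfies (P).*
2. *If $\mu$ is pointwise doubling, a schedule is consistent for $\mu$ if and only if it satisfies (I) and (P).*

Call $\mu$ *$s$-regular* if, for $\mu$-almost every $x$, we have $\mu(B(x,r))\asymp r^s$ on $0<r\le2$, with constants that may depend on $x$. Examples are any distribution with a density on a compact $s$-dimensional manifold, and the natural measure on a self-similar Cantor set.

**Corollary 1.**

1. *If $\mu$ is $s$-regular with $s>0$, the consistent schedules are exactly the following.*

   | Dimension | Consistent depths |
   |---|---|
   | $s<1$ | none |
   | $s=1$ | $n\ll L\ll n\log n$ |
   | $s>1$ | $n^{1/s}\ll L\ll n$ |

2. *No schedule is consistent for a nontrivial mixture of a $1$-regular measure and an $s$-regular measure, $s>1$, with disjoint supports.*
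3. *If $\int|X-y|^{-1}d\mu(y)<\infty$ almost surely, some schedule is consistent. No regularity is needed here.*

In the critical dimension we obtain the risk itself.

**Theorem 2.** *Let $\mathcal X$ be a finite disjoint union of compact embedded $C^2$ curves, with or without endpoints. Let $\mu$ have a density with respect to arclength that lies between two positive constants, and let $f$ be nonconstant. For all $n,L\ge2$,*
$$\mathcal E_n\asymp\min\Big\{1,\ \frac nL+\Big(\frac{L}{n\log L}\Big)^2\Big\}.$$
*In particular, $\inf_L\mathcal E_n\asymp(\log n)^{-2/3}$, and this order is attained at $L\asymp n(\log n)^{2/3}$.*

The upper bound transfers to finite networks.

**Corollary 2.** *In Theorem 2, suppose $|Y|\le1$. Train a network of depth $\lceil n(\log n)^{2/3}\rceil$ and sufficiently large width $\operatorname{poly}(n)$ by gradient flow, in the parameterization of Arora et al. (2019). Its limiting output, clipped to $[-1,1]$, has excess risk $O((\log n)^{-2/3})$.*

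Both theorems rely on a deterministic estimate that does not involve the spacing of the points.

**Proposition 1.** *For any distinct $x_1,\dots,x_N\in\mathcal X$, any $L\ge2$ and any $j$, we have $\sum_{i\ne j}w_{ij}^2\lesssim1$.*

Thus clustered samples contribute to the variance only in proportion to their number. Under (I) there are $o(n)$ of them. On the remaining samples, most eigenvalues of the Gram matrix are close to a constant, and so $\mathcal V_n\to0$. Under (P), the target can be interpolated with squared norm $o(n)$, and so $\mathcal B_n\to0$.

## 3 Key Proof Elements

### 3.1 Comparison with a Model Kernel

Put $\Lambda=L/(2\pi)$ and define
$$J(x,y)=\frac1{1+\Lambda|x-y|},\qquad G=1-(1-J)^2 .$$
The value of $\Lambda$ gives $J$ and $K$ the same cusp on the diagonal. Their difference is therefore smoother than either, and part (iv) below measures this gain.

**Proposition 2.** *We have $k_L(t)=\sum_{k\ge0}a_kt^k$ with $a_k\ge0$ and $a_0\gtrsim1$. Moreover:*

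*(i) The function $\tilde k(r)=k_L(1-r^2/2)-a_0$ satisfies $|\tilde k(r)|\lesssim(1+Lr)^{-1}$ and $|\tilde k'(r)|\lesssim L(1+Lr)^{-2}$ for $0<r\le\operatorname{diam}\mathcal X$. For $r\le1$, $\tilde k(r)\asymp(1+Lr)^{-1}$.*

*(ii) We have $\sum_{k>L^2}a_k\gtrsim1$, and $\sum_{1\le k\le L^2/M}a_k\lesssim M^{-1/2}$ for $M\ge1$.*

*(iii) The kernels $J$ and $G$ are positive semidefinite, and $J\preceq CK$.*

*(iv) On any finite subset of $\mathcal X$, if $\sum_i\alpha_i=0$, then for every $v$,*
$$|v^\top(K-J)\alpha|^2\lesssim(v^\top Kv)(\alpha^\top G\alpha).$$

### 3.2 Clustered Samples: A Weighted Identity

Two samples at distance $r\ll1/L$ create an eigenvalue of order $Lr$. On a curve, the reciprocal of the nearest-neighbor distance has infinite expectation. Bounds based on the conditioning of $K$ therefore do not control the variance.

Instead we weight the interpolation equations by the distance $d_i=1-J(x_i,x_j)$ from the point $x_j$ under study. With $\delta=1-J$ and $B_{il}=d_i+d_l-\delta_{il}$, expanding the squares gives
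$$2(d_i+d_l)B_{il}=B_{il}^2+(d_i+d_l)^2-\delta_{il}^2 . \tag{3.1}$$
On vectors summing to zero, each of the three terms on the right, including its sign, is a nonnegative quadratic form. The interpolation equations evaluate the left side explicitly. This proves the required bound for $J$, and Proposition 2(iv) transfers it to $K$.

### 3.3 Pooling Across Scales: A Stopping Rule

On a curve, no single scale carries enough signal. For a general measure, the useful scales also vary from point to point. We represent $J$ by a sequence of random partitions that refine over time. Each point accumulates weight at a rate proportional to the size of its current cell, and stops when its total weight is one. Points in the same cell have the same history, so the weights are constant on cells. This represents the constant function with small $J$-norm (Lemma A.3). Multiplication by polynomials and approximation then yield every Lipschitz target.

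## 4 Discussion

**The role of doubling.** We use pointwise doubling only to prove that (I) is necessary. It ensures that a failure of (I) produces close pairs of samples that are well separated from the rest. We have not proved this implication for general measures.

**Rough targets and antipodes.** The restriction to Lipschitz targets controls the variation of $f$ within clusters. The exclusion of antipodal pairs removes a second, weaker cusp of the NTK at $t=-1$. We do not know whether either restriction can be dropped from Theorem 1.

**Beyond the kernel regime.** Corollary 1(2) shows that a single depth cannot serve regions whose dimensions are one and larger than one. It would be interesting to know whether feature learning removes this obstruction.

## Appendices: Summary of Contents

Appendix A proves the main results and the supporting interpolation estimates, assuming Proposition 2. Appendix B proves Proposition 2 and is independent of Appendix A.

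Appending a zero coordinate does not change the kernels, so we assume that $D\ge3$ is odd and set $p=(D+1)/2$. For distinct points $x_1,\dots,x_N\in\mathcal X$ and $y\in\mathbb R^N$, write
$$r_i=\min_{l\ne i}|x_i-x_l|,\qquad W_i=\max\Big\{1,\frac1{Lr_i}\Big\},\qquad M_i(y)=|y_i|+\max_{0<|x_l-x_i|<1/L}\frac{|y_l-y_i|}{L|x_l-x_i|},$$
where an empty maximum is zero.

## A Proofs of the Main Results

### A.1 Main Results

**Proof of Theorem 1.** *Sufficiency.* Assume (I) and (P). Condition (I) forces $L\to\infty$.

We first extend (I) to radius $M/L$, for any fixed $M\ge1$. Partition $\mathbb R^D$ into cubes $Q$ of diameter $1/L$, and let $Q^*$ be the closed $M/L$-neighborhood of $Q$. Since $\sum_Q\mu(Q^*)\lesssim M^D$, the cubes with $\mu(Q^*)>T\mu(Q)$ have total mass $O(M^D/T)$. On the other cubes, $\mu(B(x,M/L))\le T\mu(B(x,1/L))$. As $T$ is arbitrary,
$$\mathbb P(r_1<M/L)\le\mathbb E\min\{1,n\mu(B(X,M/L))\}\to0 . \tag{A.1}$$
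Lemma A.2 gives $\limsup\mathcal V_n\lesssim M^{-1/2}$. Hence $\mathcal V_n\to0$.

Conditionally on $X_1$, the sum $\sum_{l\ne1}J_{1l}$ has mean of order $U_n(X_1)$ and variance at most its mean. By (P), it tends to infinity in probability. Lemma A.3, with $M$ arbitrarily large, now gives $\mathbb E\,P^\top AP=o(N)$ for every polynomial $P$.

Fix $\eta>0$ and choose $P$ with $|f-P|\le\eta$ on $\mathcal X$. The function $f-P$ is Lipschitz and $L\to\infty$, so eventually $M_i(f-P)\le2\eta$ for every sample and every $i$. Lemma A.1(c,d) gives $\limsup\mathcal B_n\lesssim\eta^2$. Thus $\mathcal E_n\to0$.

*Necessity of (P), given (I).* Suppose that $\Omega_n=\{U_n\le M\}$ has mass at least $\eta>0$ along a subsequence. Since $\mu$ is non-atomic with compact support, there is $r>0$ such that every ball of radius $r$ has mass at most $\eta/2$. If $\bar x$ is the mean of $X$ on $\Omega_n$, then
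$$\int_{\Omega_n}|x-\bar x|^2d\mu\ge\eta r^2/2 .$$
Apply Lemma A.5 to the $D$ coordinate functions, sum, and use (A.1). It follows that $\mathcal B_n\not\to0$ for at least one coordinate function.

*Necessity of (I) under doubling.* Suppose that $\mu\{x:n\mu(B(x,1/L))\ge\eta\}\ge\eta$ along a subsequence. Choose $C_0$ so that the doubling ratio is at most $C_0$ outside a set of mass $\eta/2$. The set of $x$ with both properties has mass at least $\eta/2$.

For such $x$, let $\rho$ be the smallest radius of the form $2^{-l}/L$, $l\ge0$, with $n\mu(B(x,\rho))\ge\eta$. It exists because $\mu$ is non-atomic. Doubling gives $n\mu(B(x,\rho))\le C_0\eta$ and $n\mu(B(x,\delta_0\rho))\gtrsim\eta$, where $\delta_0$ is the constant in Lemma A.4. Conditionally on $X_1=x$, the configuration of that lemma occurs with probability
$$n\mu(B(x,\delta_0\rho))\big(1-\mu(B(x,\rho))\big)^{n-1}. \tag{A.2}$$
This is bounded away from zero for large $n$. Therefore $\mathcal V_n\not\to0$. ∎

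**Proof of Corollary 1.** An $s$-regular measure is pointwise doubling, and for it (I) means $n\ll L^s$. For almost every $x$, with constants depending on $x$,
$$U_n(x)=n\int_0^\infty\frac{L\,\mu(B(x,r))}{(1+Lr)^2}\,dr\asymp\begin{cases}nL^{-s},&s<1,\\ n(\log L)/L,&s=1,\\ n/L,&s>1.\end{cases}$$
This proves (1). The mixture in (2) is also pointwise doubling. Its first component requires $n\ll L$, and its second requires $L\ll n$.

For (3), and any fixed $M$,
$$n\mu(B(X,M/n))\le M\int_{B(X,M/n)}|X-y|^{-1}d\mu(y)\to0\quad\text{almost surely}.$$
Hence (I) holds for $L=\lceil n/M_n\rceil$ if $M_n\to\infty$ slowly enough. Also $U_n\ge n/(1+2L)\to\infty$. ∎

**Proof of Theorem 2.** Here $\mu(B(x,r))\asymp r$ uniformly for $x\in\mathcal X$ and $r\le2$. Proposition 1 and Lemma A.1(c,d) give $\mathcal E_n\lesssim1$. Taking $\rho=\min\{1/L,c/n\}$ in (A.2), with $c$ small, gives
$$\mathcal V_n\gtrsim\min\{1,n/L\}.$$
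This settles $L\le n$, so assume $L\ge n$. Put $\tau=L/(n\log L)$, and note that $1/N+1/\log^2L\lesssim\tau^2$.

*Lower bound.* We have $\sup_{\mathcal X} U_n\lesssim1/\tau$ and $\mathbb P(r_1<1/L)\lesssim n/L$. Lemma A.5, with $\Omega=\mathcal X$, gives $\mathcal B_n^{1/2}+n/L\gtrsim\min\{1,\tau\}$. Since $(n/L)^2\le n/L\lesssim\mathcal V_n$, the lower bound follows.

*Variance.* The second bound of Lemma A.2 gives $\mathcal V_n\lesssim1/N+n\,\mathbb EJ_{12}^2\lesssim\tau^2+n/L$.

*Bias.* Let $\ell$ denote arclength, let $\bar f$ be the arclength average of $f$, and put
$$h=f-\bar f,\qquad g=h\,\frac{d\ell}{d\mu},\qquad m_L=2\int_0^1\tilde k(r)\,dr\asymp\frac{\log L}L .$$
Since $\int g\,d\mu=0$,
$$\Phi(x):=\int K(x,y)g(y)\,d\mu(y)=\int\tilde k(|x-y|)h(y)\,d\ell(y).$$
We show that $g/m_L$ is a certificate, meaning that $e=\Phi/m_L-h$ is small.

Let $\rho(x)$ be the minimum of a small constant and the distance from $x$ to the endpoints, if there are any. Replacing $h(y)$ by $h(x)$ changes $\Phi(x)$ by $O(1/L)$. The part of $\mathcal X$ within distance $\rho(x)$ of $x$ consists of two arcs. On each, $r=|x-y|$ is a coordinate and $d\ell=(1+O(r))dr$. The rest of $\mathcal X$, and the range $\rho(x)\le r\le1$ in $m_L$, each contribute $O(\log(2/\rho(x))/L)$. Therefore
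$$|e(x)|\lesssim\log(2/\rho(x))/\log L .$$
If $|x-x'|<1/L$, Proposition 2(i) also gives
$$|\Phi(x)-\Phi(x')|\lesssim|x-x'|\int\frac{L\,d\ell(y)}{(1+L|x-y|)^2}\lesssim|x-x'| .$$
Thus $M_i(e)\lesssim\log(2/\rho(X_i))/\log L$. The numerator is square integrable, so Lemma A.1(c) yields $\mathbb E\,e^\top Ae\lesssim N/\log^2L$.

Set $v_i=g(X_i)/(Nm_L)$ and $Z=\Phi/m_L-\sum_iv_iK(\cdot,X_i)$. This is a centered sum of independent elements of the Hilbert space of $K$. Hence
$$\mathbb E\,Z^\top AZ\le\mathbb E\|Z\|_K^2\le\mathbb E|v|^2\lesssim N\tau^2 .$$
On the sample, $f=Kv+Z-e+\bar f\mathbf 1$. We have $|\operatorname{res}_i(Kv)|\le|v_i|$ and $\mathbf 1^\top A\mathbf 1\le1/a_0$. Applying Lemma A.1(d) to the last three terms gives
$$\mathcal B_n\lesssim\tau^2+1/\log^2L+1/N\lesssim\tau^2 .$$
Minimizing the resulting expression over $L$ gives the final assertion. ∎

**Proof of Corollary 2.** Theorem 3.2 of Arora et al. (2019) concerns a ReLU network with bounded labels, trained by gradient flow on the square loss, whose output is multiplied by a factor $\varkappa$ with $1/\varkappa=\operatorname{poly}(1/\epsilon,\log(n/\delta))$. Let $\lambda_0$ be the least eigenvalue of the NTK Gram matrix. If the width is at least $\operatorname{poly}(1/\varkappa,L,1/\lambda_0,n,\log(1/\delta))$, then at any fixed unit input the limiting output is within $\epsilon$ of $\hat f_n$ with probability at least $1-\delta$.

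With probability $1-O(1/n)$, the samples are $n^{-3}$-separated. Lemma A.1(b) then gives $\lambda_0\gtrsim n^{-3}$. Take $\epsilon=\delta=1/n$ and average over the test point. The clipped output has excess risk at most $2\mathcal E_n+O(1/n)$. ∎

**Proof of Proposition 1.** Fix $j$ and use the notation of (3.1). The matrix
$$B_{il}=J_{il}-J_{ij}-J_{lj}+1$$
is positive semidefinite, and its $j$th row and column vanish. For $v$ indexed by $i\ne j$, the form $v^\top Bv$ is the $J$-form of the zero-sum extension of $v$. Lemma A.1(b) therefore gives $B\succeq c\operatorname{diag}(1/W_i)$ on the indices $i\ne j$.

Choose $\alpha$ with $(B\alpha)_i=-1$ for $i\ne j$ and $\sum_i\alpha_i=0$. Put $S=\sum_i\alpha_id_i$. Sum (3.1) against $\alpha_i\alpha_l$. The left side is $-4S$. The right side is $\alpha^\top(B\circ B)\alpha+2S^2+\alpha^\top G\alpha$, where $\circ$ is the entrywise product. Thus
$$\alpha^\top(B\circ B)\alpha+\alpha^\top G\alpha+2(1+S)^2=2. \tag{A.3}$$
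All three terms are nonnegative. By the Schur product theorem, $B\circ B\succeq c\operatorname{diag}(B_{ii}/W_i)$. For $i\ne j$ we have $B_{ii}=2d_i\gtrsim1/W_i$. Hence
$$\sum_{i\ne j}\alpha_i^2/W_i^2\lesssim1. \tag{A.4}$$

Next, $(J\alpha)_j=-S$, and $(J\alpha)_i-(J\alpha)_j=(B\alpha)_i=-1$ for $i\ne j$. So $J\alpha=\mathbf e_j-(1+S)\mathbf 1$. The vector $\beta=A\mathbf e_j-\alpha$ consequently satisfies
$$K\beta=(1+S)\mathbf 1-(K-J)\alpha .$$
Multiply by $\beta^\top$. Using $(\beta^\top\mathbf 1)^2\le\beta^\top K\beta/a_0$, Proposition 2(iv) and (A.3), we obtain $\beta^\top K\beta\lesssim(\beta^\top K\beta)^{1/2}$. Lemma A.1(b) then gives $\sum_i\beta_i^2/W_i\lesssim1$.

Together with (A.4) and $W_i\ge1$, this shows $\sum_{i\ne j}A_{ij}^2/W_i^2\lesssim1$. The claim follows from $A_{ii}\asymp W_i$. ∎

### A.2 Supporting Results on Interpolation

**Lemma A.1 (Interpolation norms).** *For distinct points of $\mathcal X$, the matrices $J$ and $K$ are invertible, and the following hold.*

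*(a) If $y_i=F(x_i)$ with $F\in C_c^\infty(\mathbb R^D)$, then $y^\top Ay\lesssim y^\top J^{-1}y\lesssim L^D\|F\|_2^2+L^{-1}\|\nabla^pF\|_2^2$.*

*(b) Both $J$ and $K$ dominate $c\operatorname{diag}(1/W_i)$. Also $A_{ii}\ge1$ and $A_{ii}\asymp W_i$.*

*(c) For every $y$, $y^\top Ay\lesssim\sum_iM_i(y)^2$.*

*(d) For every $y$, $\sum_i\operatorname{res}_i(y)^2\lesssim y^\top Ay$.*

*Proof.* (a) We have $J(x,y)=\int_0^\infty e^{-s}e^{-s\Lambda|x-y|}ds$. The Fourier transform of $e^{-a|x|}$ is $c_Da(a^2+|\xi|^2)^{-p}$. So $J$ has spectral density at least $cL(L^2+|\xi|^2)^{-p}$, and is strictly positive definite. By Cauchy–Schwarz in frequency,
$$\Big|\sum_iv_iF(x_i)\Big|^2\lesssim(v^\top Jv)\,L^{-1}\int(L^2+|\xi|^2)^p|\hat F(\xi)|^2d\xi .$$
Take the supremum over $v$ and use $J\preceq CK$.

(b) Interpolate $y$ by disjoint smooth bumps of radii $1/(2LW_i)$. Part (a) gives $y^\top J^{-1}y\lesssim\sum_iW_iy_i^2$. This proves the matrix bounds and $A_{ii}\lesssim W_i$. Conversely, $1/A_{ii}=\min\{v^\top Kv:v_i=1\}$. Test with $\mathbf e_i$, and with $\mathbf e_i-\mathbf e_l$ for a nearest neighbor $l$. Proposition 2(i) gives $1/A_{ii}\le\min\{1,CLr_i\}$.

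(c) Dilate $\mathbb R^D$ by $L$. The right side of (a) becomes $\|F\|_2^2+\|\nabla^pF\|_2^2$. Let $F(x)$ be the value of $y$ at a sample point nearest to $x$. For $l\ge0$, let $F_l$ be its mollification at radius $2^{-l}/8$, and put $F_{-1}=0$.

For $|x-x_i|\le\frac38 2^{-l}$, the nearest sample point to $x$ is within $\frac34 2^{-l}$ of $x_i$. Thus $|F(x)-y_i|\le2^{-l}M_i(y)$. It follows that $F_l(x_i)\to y_i$, and that on $B(x_i,2^{-l}/8)$,
$$|\nabla^a(F_l-F_{l-1})|\lesssim2^{(a-1)l}M_i(y),\qquad0\le a\le p .$$
Choose a smooth cutoff $\chi_l$ supported in the union of these balls, equal to one at every sample point, with $|\nabla^a\chi_l|\lesssim2^{al}$. Then $y$ is the sum over $l$ of the value vectors of $\chi_l(F_l-F_{l-1})$. Since $2p-D=1$, the $l$th function has squared norm $O(2^{-l}\sum_iM_i(y)^2)$. The triangle inequality completes the proof.

(d) By (b), $\sum_i(Ay)_i^2/A_{ii}^2\lesssim\sum_i(Ay)_i^2/W_i\lesssim(Ay)^\top K(Ay)=y^\top Ay$. ∎

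**Lemma A.2 (Variance).** *For every $M\ge1$,*
$$\sum_{i\ne j}w_{ij}^2\lesssim1+\#\{i:r_i<M/L\}+N/\sqrt M .$$
*Also, $\sum_{i\ne j}w_{ij}^2\lesssim1+\sum_{i\ne j}J_{ij}^2$.*

*Proof.* Let $\mathcal C=\{i:r_i<M/L\}$ and let $\mathcal I$ be its complement, so $W_i=1$ on $\mathcal I$. The columns $j\in\mathcal C$ contribute $O(|\mathcal C|)$, by Proposition 1. For each row $i$, Lemma A.1(b) gives $\sum_{j\in\mathcal I}A_{ij}^2\lesssim(AKA)_{ii}=A_{ii}$. So the entries with $i\in\mathcal C$ and $j\in\mathcal I$ also contribute $O(|\mathcal C|)$.

For the remaining block, suppose that $K_{\mathcal{II}}=\gamma I+Z+E$ with $\gamma\gtrsim1$. The matrix $(A_{\mathcal{II}})^{-1}$ is a Schur complement, and differs from $K_{\mathcal{II}}$ by a matrix of rank at most $|\mathcal C|$. Its eigenvalues $\lambda_l$ are bounded below, by Lemma A.1(b). Therefore
$$\sum_{i\ne j\in\mathcal I}w_{ij}^2\le\|A_{\mathcal{II}}-\gamma^{-1}I\|_F^2\lesssim\sum_l\min\{1,(\lambda_l-\gamma)^2\}\le|\mathcal C|+\operatorname{rank}Z+\|E\|_F^2 , \tag{A.5}$$
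where the last step is Weyl's inequality for singular values.

For the first bound, split the series of $k_L$ into three parts and use Proposition 2(ii).

- The constant term has rank one.
- The terms $1\le k\le L^2/M$ form a positive semidefinite matrix of trace $O(N/\sqrt M)$. Separating its eigenvalues above and below one writes it as a sum of two matrices, one with rank and one with squared Frobenius norm at most this trace.
- The remaining terms have constant diagonal $\gamma\gtrsim1$. On $\mathcal X$ we have $|\langle x,y\rangle|\le e^{-c|x-y|^2}$, so their off-diagonal entries are at most $e^{-cL^2|x_i-x_j|^2/M}$ in modulus. The points of $\mathcal I$ are $M/L$-separated. By packing, the squares of these entries sum in each row to at most $C\sum_{l\ge1}l^De^{-2cMl^2}\lesssim M^{-1/2}$.

Now apply (A.5). For the second bound, take $M=1$, $\gamma=1-a_0$ and $Z=a_0\mathbf 1\mathbf 1^\top$. Then $E$ has zero diagonal and $|E_{ij}|\lesssim J_{ij}$. Also $|\mathcal C|\lesssim\sum_{i\ne j}J_{ij}^2$. ∎

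**Lemma A.3 (Pooling).** *Let $S_i=\sum_lJ_{il}$. For every polynomial $P$ and every $M\ge1$,*
$$P^\top AP\le C_P\Big(\frac NM+\sum_i\min\{1,M/S_i\}\Big).$$

*Proof.* By (B.2), the coefficients of $J$ satisfy $b_{k-1}\lesssim b_k$. For each coordinate $a$, it follows that $x_ay_aJ(x,y)\preceq\langle x,y\rangle J(x,y)\preceq CJ(x,y)$. So multiplication by a coordinate is bounded for the norm $(y^\top J^{-1}y)^{1/2}$. Since $A\preceq CJ^{-1}$, it suffices to bound $\mathbf 1^\top J^{-1}\mathbf 1$.

Let hyperplanes in $\mathbb R^D$ arrive over time as a stationary isotropic Poisson process, normalized so that those separating $x$ and $y$ arrive at rate $\Lambda|x-y|$. Let $\Pi_s$ be the induced partition of the indices at time $s$. Two indices share a cell with probability $e^{-s\Lambda|x_i-x_l|}$. Writing $v(Q)=\sum_{i\in Q}v_i$, we have
$$v^\top Jv\ge e^{-2}\,\mathbb E\int_0^2\sum_{Q\in\Pi_s}v(Q)^2ds .$$

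Let $n_i(s)$ be the size of the cell of $i$, and define
$$\pi_i(s)=\frac{n_i(s)}M\mathbf 1\Big\{\int_0^sn_i<M\Big\}\quad(s\le1),\qquad\pi_i(s)=1-\int_0^1\pi_i\quad(1<s\le2).$$
Then $\int_0^2\pi_i=1$. The partitions are nested, so $\pi_i(s)$ takes a common value $\pi_Q(s)$ on each $Q\in\Pi_s$. Hence $\sum_iv_i=\mathbb E\int_0^2\sum_Q\pi_Q(s)v(Q)\,ds$. By Cauchy–Schwarz,
$$\mathbf 1^\top J^{-1}\mathbf 1\lesssim\sum_i\mathbb E\int_0^2\frac{\pi_i(s)^2}{n_i(s)}ds\le\frac NM+\sum_i\mathbb P\Big(\int_0^1n_i<M\Big).$$

Let $T_l$ be the time at which $l$ separates from $i$, with $T_i=\infty$. Then $\int_0^1n_i=\sum_l\min\{1,T_l\}$. For $0<\eta\le1$ we have $\mathbb P(T_l<\eta J_{il})\le\eta$. By Markov's inequality, with probability at least $1-2\eta$, the indices with $T_l\ge\eta J_{il}$ carry at least half of $S_i$. On this event $\int_0^1n_i\ge\eta S_i/2$. Taking $\eta=2M/S_i$, when this is at most one, shows $\mathbb P(\int_0^1n_i<M)\le\min\{1,4M/S_i\}$. ∎

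**Lemma A.4 (Close pairs).** *There is $\delta_0\in(0,1/2]$ with the following property. If $\rho\le1/L$, $|x_i-x_j|\le\delta_0\rho$, and $B(x_i,\rho)$ contains no third sample point, then $w_{ij}\ge1/2$.*

*Proof.* The vector $y=\mathbf e_i+\mathbf e_j$ is interpolated by one bump of radius $\rho$. By Lemma A.1(a,b), $y^\top Ay\lesssim1/(L\rho)$ and $A_{ii}\gtrsim1/(L\delta_0\rho)$. Therefore
$$(1-w_{ij})^2=(Ay)_i^2/A_{ii}^2\le y^\top Ay/A_{ii}\lesssim\delta_0 .$$
Choose $\delta_0$ small enough. ∎

**Lemma A.5 (Bias lower bound).** *Suppose $U_n\le M$ on a set $\Omega$ of positive mass, and let $f_\Omega$ be the $\mu$-average of $f$ on $\Omega$. Then*
$$\mathcal B_n^{1/2}+\mathbb P(r_1<1/L)\gtrsim\frac1{1+M}\int_\Omega(f-f_\Omega)^2d\mu .$$

*Proof.* Split the vector $f$ as $f'+f''$, where $f''$ is its restriction to $\mathcal C=\{i:r_i<1/L\}$. We have $M_i(f'')\lesssim1$ on $\mathcal C$ and $M_i(f'')=0$ elsewhere. Thus $f''^\top Af''\lesssim|\mathcal C|$. Outside $\mathcal C$, $A_{ii}\lesssim1$. By Cauchy–Schwarz,
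$$f^\top Af\le2|f'^\top Af|+f''^\top Af''\lesssim\sqrt N\,|\operatorname{res}(f)|+|\mathcal C| .$$
So $N^{-1}\mathbb Ef^\top Af$ is at most a constant times the left side of the claim.

Conversely, let $v=(f-f_\Omega)\mathbf 1_\Omega$ and $V=\int v^2d\mu$. Then $\int v\,d\mu=0$ and $\int fv\,d\mu=V$. Using $|K-a_0|\lesssim J$ and $2|v(x)v(y)|\le v(x)^2+v(y)^2$, we get
$$\mathbb E\,v^\top Kv=NV+Nn\iint v(x)v(y)(K(x,y)-a_0)\,d\mu\,d\mu\lesssim N(1+M)V .$$
Take expectations in $f^\top Af\ge2\lambda f^\top v-\lambda^2v^\top Kv$, with $\lambda=c/(1+M)$ and $c$ small. This gives $\mathbb Ef^\top Af\gtrsim NV/(1+M)$. ∎

## B Analysis of the Kernel

The series $\kappa(t)=1/\pi+t/2+\cdots$ and $\kappa'(t)=1/2+\arcsin(t)/\pi$ have nonnegative coefficients summing to one. The same is therefore true of $k_L$. For complex $|t|<1$, put
$$u_j=\sqrt{2(1-t_j)},\qquad u=u_0,\qquad q_j=|u_j|,\qquad q=q_0,\qquad p_j=\kappa'(t_j),$$
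using the principal root. Then $|\arg u_j|<\pi/4$. If $t=\langle x,y\rangle$, then $u=|x-y|$. Primes denote derivatives in $t$. Separating the first layer gives
$$\Theta_L(t)=t\prod_{j=0}^{L-1}p_j+\Theta_{L-1}(\kappa(t)). \tag{B.1}$$

### B.1 Main Results

For $R\in\{1,2,4,\dots\}$, let $I_R=\{k:R\le k+1<2R\}$. For $R>0$, let $\omega(R)=\min\{\sqrt R/L,\ L/\sqrt R\}$.

**Proof of Proposition 2.** The bound on $a_0$ is in Lemma B.2. For $t\ge0$, part (i) follows from that lemma and its integral, since $dt=-u\,du$. For $t<0$, use $|k_L(t)-a_0|\le k_L(|t|)-a_0$ and $|k_L'(t)|\le k_L'(|t|)$, together with $\operatorname{diam}\mathcal X<2$. Part (ii) follows from Lemma B.3.

*The model kernels.* As functions of $t$,
$$J=\frac1{1+\Lambda u}=\sum_kb_kt^k,\qquad G=\frac{1+2\Lambda u}{(1+\Lambda u)^2}=\sum_kg_kt^k$$
are analytic off $[1,\infty)$ and vanish at infinity. Deform Cauchy's formula onto the cut. With $y=\Lambda\sqrt{2z}$, this gives
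$$b_k=\frac1\pi\int_0^\infty\frac{y}{1+y^2}\frac{dz}{(1+z)^{k+1}},\qquad g_k=\frac1\pi\int_0^\infty\frac{2y^3}{(1+y^2)^2}\frac{dz}{(1+z)^{k+1}} .$$
Both are positive, so $J$ and $G$ are positive semidefinite. With $R=k+1$,
$$b_k\asymp\frac{\omega(R)}R,\qquad g_k\gtrsim\frac{\omega(R)}R\min\{1,L^2/R\}. \tag{B.2}$$
For the lower bounds, restrict to $1\le Rz\le2$. For the upper bound with $k\ge1$, use $y/(1+y^2)\lesssim\omega(R)((Rz)^{1/2}+(Rz)^{-1/2})$. For $k=0$, evaluate $J$ at $t=0$.

*Comparison of monomials.* By the Funk–Hecke and Rodrigues formulas, the kernel $t^k=\langle x,y\rangle^k$ acts on spherical harmonics of degree $m$, under the uniform probability measure, with eigenvalue
$$\lambda_{m,k}=\frac{\Gamma(D/2)\,k!}{2^k\,(\frac{k-m}2)!\,\Gamma(\frac{k+m+D}2)} \tag{B.3}$$
when $k-m$ is even and nonnegative, and with eigenvalue zero otherwise. In the first case,
$$\frac{\lambda_{m,k+2}}{\lambda_{m,k}}=\frac{(k+1)(k+2)}{(k+2-m)(k+D+m)}\ge\frac{k+1}{k+D}.$$
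Hence $t^k\preceq C_Tt^{k'}$ whenever $k\le k'\le T(k+1)$ and $k'-k$ is even.

Combining this with (B.2) and Lemma B.3, one parity at a time, gives
$$\sum_{k\in I_R}b_kt^k\preceq C\sum_{2R\le k\le C_1R}a_kt^k .$$
The ranges on the right have bounded overlap. Summing over $R$ proves $J\preceq CK$, and so (iii). The same argument, comparing $a_k$ on $I_R$ with $g_k$ on $[2R,4R]$, gives
$$K_{\rm low}:=\sum_{1\le k\le L^2}a_kt^k\preceq CG. \tag{B.4}$$

*Proof of (iv).* Take $\varepsilon$ and $e_k$ from Lemma B.4. Up to an additive constant, which $\alpha$ annihilates,
$$K-J=K_{\rm low}+\sum_{k\ge1}\tilde e_kt^k+\varepsilon\sqrt{1+t},\qquad\tilde e_k=e_k-a_k\mathbf 1\{k\le L^2\}.$$
We bound the three bilinear forms separately. The first is controlled by Cauchy–Schwarz, $K_{\rm low}\preceq K$ and (B.4).

For the second, $\tilde e_k^2\lesssim b_kg_k$ for all $k\ge1$. Indeed, for $k\le L^2$ we have $|\tilde e_k|\lesssim b_k+k^{-3/2}/L\lesssim b_k\lesssim g_k$. For $k>L^2$, Lemma B.4 and (B.2) give $\tilde e_k^2\lesssim L^4/k^4\lesssim b_kg_k$. Apply Cauchy–Schwarz to each monomial and then to the sum over $k$. The form is at most $C(v^\top Jv)^{1/2}(\alpha^\top G\alpha)^{1/2}$, and (iii) applies.

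For the third, the inner products on $\mathcal X$ stay away from $-1$. We may therefore replace $\sqrt{1+t}$ by a fixed function $\chi\in C^\infty[-1,1]$. The eigenvalues of $\chi(\langle x,y\rangle)$ decay faster than any power of the degree $m$. Taking $k=m^2$ in (B.2) and (B.3), Stirling's formula shows that the eigenvalues of both $J$ and $G$ are at least $c(1+m)^{-C}/L$. Since $|\varepsilon|\lesssim1/L$, Cauchy–Schwarz in the harmonic expansion gives the same bound as for the second form. ∎

### B.2 Auxiliary Results

**Lemma B.1 (Angle contraction in the disc).** *For $|t|<1$ and $0\le a\le b$,*
$$q_j\asymp\frac q{1+jq},\qquad\prod_{j=a}^{b-1}|p_j|\lesssim(q_b/q_a)^3 .$$
*For $t\in[0,1)$, the second estimate is two-sided.*

*Proof.* We have $\kappa'(t)=1-\frac2\pi\arcsin(u/2)$. Integrating shows that $u_1$ is an analytic function of $u$ near zero, with
$$u_1/u=1-\frac u{3\pi}+O(q^2),\qquad p_0=1-\frac u\pi+O(q^2). \tag{B.5}$$
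Also $(u_1/u)^2=\int_0^1\kappa'(t+s(1-t))ds$. On the closed disc minus $\{1\}$, this has modulus less than one. It is nonzero there, because $\kappa(t)=1$ only at $t=1$.

Use (B.5) and $\operatorname{Re}u\ge q/\sqrt2$ near $t=1$, and compactness elsewhere. This gives $1/q_1-1/q\asymp1$. Iterating proves the first estimate, and hence $\sum_jq_j^2\lesssim q$.

By (B.5), $|p_j|\le(q_{j+1}/q_j)^3e^{Cq_j^2}$. For $t\in[0,1)$ we have $p_j\ge1/2$, and the reverse inequality holds with $e^{-Cq_j^2}$. Multiply over $j$. ∎

**Lemma B.2 (Real derivative).** *For $L\ge1$ and $t\in[0,1)$,*
$$k_L'(t)\lesssim\frac L{u(1+Lu)^2},$$
*and the estimate is two-sided for $t\ge1/\pi$. Also $a_0\gtrsim1$.*

*Proof.* The chain rule gives $t_j'=\prod_{i<j}p_i$, and $\kappa''(t_j)\asymp1/u_j$. Lemma B.1 yields $t_j'\asymp(1+ju)^{-3}$ and $p_j'\asymp u^{-1}(1+ju)^{-2}$. Comparison with a telescoping sum gives
$$\sum_{j=\ell}^{L-1}(1+ju)^{-2}\asymp\frac{L-\ell}{(1+\ell u)(1+Lu)} .$$
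The derivative of the $\ell$th summand of $\Theta_L$ is therefore of order
$$\frac1{(1+Lu)^3}+t_\ell\,\frac{(L-\ell)(1+\ell u)^2}{u(1+Lu)^4}.$$
Averaging over $\ell$ proves the upper bound. If $t\ge1/\pi$, every $t_\ell\ge1/\pi$, and the terms $\lfloor L/4\rfloor\le\ell\le L/2$ give the lower bound. At $t=0$, each summand of $\Theta_L$ with $\ell\ge L/2$ is bounded below, by Lemma B.1. Thus $a_0\gtrsim1$. ∎

**Lemma B.3 (Coefficient blocks).** *There is a constant $C_1$ such that, for every dyadic $R$ and either parity $\varsigma$,*
$$\sum_{k\in I_R,\ k\ge1}a_k\lesssim\omega(R),\qquad\sum_{\substack{2R\le k\le C_1R\\k\equiv\varsigma\ (\mathrm{mod}\ 2)}}a_k\gtrsim\omega(R).$$

*Proof.* The first sum is at most $CR^{-1}k_L'(1-\frac1{2R})\lesssim\omega(R)$.

For the second, let $H(t)=\Theta_{L-1}'(\kappa(t))/(L+1)=\sum_kh_kt^k$, so $h_k\ge0$. By (B.1), $k_L'-\kappa'H$ has nonnegative coefficients. Thus
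$$(k+1)a_{k+1}\ge h_k/2,\qquad(k+2)a_{k+2}\ge h_k/\pi. \tag{B.6}$$
Since $\kappa(t)\ge1/\pi$ and $u_1\asymp u$ on $[0,1)$, Lemma B.2 gives $H(1-\frac1{2R})\asymp R\omega(R)$. In particular, $\sum_{I_R}h_k\lesssim R\omega(R)$.

Write $R'=zR$. The block $I_{R'}$ contributes at most $C(z^{1/2}+z^{3/2})e^{-cz}R\omega(R)$ to $H(1-\frac1{2R})$. These bounds are summable over dyadic $z$. So, for a sufficiently large power of two $T$, the blocks with $1/T<z<T$ supply at least half of the total. Applying this at $TR$ gives
$$\sum_{2R\le k+1<T^2R}h_k\gtrsim R\omega(R).$$
Now (B.6) proves the claim for both parities, with $C_1=T^2$. ∎

**Lemma B.4 (Cancellation of the cusp).** *There is $\varepsilon=O(1/L)$ such that the coefficients $e_k$ of*
$$E(t)=k_L(t)-J(t)-\varepsilon\sqrt{1+t}$$
*satisfy $|e_k|\lesssim L^2/k^2$ for $k\ge2$.*

*Proof.* We show that, for $|t|<1$,
$$|E''(t)|\lesssim\min\{L^3|1-t|^{-1/2},\ |1-t|^{-2}\}+|1+t|^{-1/2}. \tag{B.7}$$
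The right side has integral $O(L^2)$ on circles of radius close to one. Cauchy's formula for $E''$ then gives $k(k-1)|e_k|\lesssim L^2$.

*Near $t=1$.* By (B.5), if $|u|\le c/L$, then $|u_j|\le2|u|$ for all $j\le L$. So $k_L$ and $J$ are uniformly bounded analytic functions of $u$ on this disc. Both have constant term one. The linear coefficient of $k_L$ is
$$-\frac1{L+1}\sum_{\ell=0}^L\frac{L-\ell}\pi=-\Lambda,$$
which equals that of $J$. Hence $k_L-J=\sum_{m\ge2}c_mu^m$ with $|c_m|\lesssim(L/c)^m$. Since $(u^m)''=m(m-2)u^{m-4}$, we get $|(k_L-J)''|\lesssim L^3/q$ for $q\le c/(2L)$.

*Away from $t=-1$.* Suppose $|1+t|\ge1/2$. For $j\ge1$ we always have $|1+t_j|\ge2/\pi$. So $|\kappa''(t_j)|\lesssim q_j^{-1}$ and $|\kappa'''(t_j)|\lesssim q_j^{-3}$ for all $j\ge0$. The chain rule, Lemma B.1 and $\sum_jq_j^2\lesssim q$ give, in order,
$$|t_j'|\lesssim q_j^3/q^3,\qquad|p_j'|\lesssim q_j^2/q^3,\qquad|t_j''|\lesssim q_j^3/q^5,\qquad|p_j''|\lesssim q_j^2/q^5 .$$
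Thus $\sum_j|p_j'|\lesssim q^{-2}$ and $\sum_j|p_j''|\lesssim q^{-4}$. All the factors $t_\ell$ and $p_j$ have modulus at most one. By the Leibniz rule, $k_L$ and $\prod_{j<L}p_j$ have first derivatives $O(q^{-2})$ and second derivatives $O(q^{-4})$, uniformly in $L$.

Also $|J|\le1$ off $[1,\infty)$, so Cauchy's estimate gives $|J''|\lesssim q^{-4}$ throughout the disc. Together with the first step, this proves (B.7) for $|1+t|\ge1/2$ and any bounded $\varepsilon$.

*Near $t=-1$.* If $|1+t|<1/2$, then $|\kappa(t)|<1/2$, since $\kappa(-1)=0$ and $|\kappa'|\le1$. We may apply the previous step at the point $\kappa(t)$. Moreover, $\kappa'(t)/\sqrt{1+t}$ is analytic for $|1+t|<2$. By (B.1), we can therefore write
$$k_L(t)=\sqrt{1+t}\,F_1(t)+F_2(t),$$
where $|F_1|+|F_1'|\lesssim1/L$ and $|F_1''|+|F_2''|\lesssim|1+t|^{-1/2}$. Take $\varepsilon=F_1(-1)$. Then $|F_1-\varepsilon|\lesssim|1+t|$, and differentiating twice gives $|E''|\lesssim|1+t|^{-1/2}$. This completes (B.7). ∎
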